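\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Source Coding with Free Bits and Side Information\\ and the Multi-Way Vector Partitioning Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source with $n$ symbols is described first by a free $k$-ary message and then, after side information with $d$ values is revealed, by costly bits. Choosing the free message amounts to partitioning $n$ vectors of dimension $d$ into $k$ groups, an information-theoretic form of the discrepancy problem. We determine how accurately its entropic objective function can be optimized in polynomial time. For fixed $d$, an additive error of $k^{-\min\{1,2/d\}}$ times a power of $\log k$ is achievable, and the exponent cannot be improved unless $\mathrm{P}=\mathrm{NP}$. When $d$ and $k$ are unrestricted, a random partition has expected error at most $0.827\ldots$ bits, and it is NP-hard to guarantee any smaller constant. The compression objective function, which the early stopping Huffman algorithm minimizes for $d=1$, is NP-hard to minimize exactly already for $d=k=2$, with probabilities written in binary. However, for every fixed $d$ it can be minimized up to an error of $1/k$ times a power of $\log n$.
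\end{abstract}

\section{Introduction}
Let $(X,Y)$ have joint distribution $P$ on $\cX\times\{1,\ldots,d\}$, where $|\cX|=n$. An encoder observes $X$ and sends $A=f(X)\in\{1,\ldots,k\}$ over a free channel. The side information $Y$ is then revealed to both terminals, and the encoder completes the description of $X$ over a costly binary channel, with a prefix-free code that may depend on $(A,Y)$. Thus a single free message has to serve $d$ different source distributions. The least expected number of costly bits is the \emph{compression objective function}
\begin{align}
L(X|A,Y)=\sum_{i,y}\mathbb{P}[A=i,Y=y]\,L_{i,y}.
\end{align}
Here $L_{i,y}$ is the expected length of a Huffman code for $X$ given $A=i$ and $Y=y$. Only symbols of positive conditional probability get a codeword, and a lone symbol gets the empty word.

If the costly channel may code over long blocks, its rate is the \emph{entropic objective function} $H(X|A,Y)$, even when only the decoder learns $Y$ \cite{sw}. With $u_A$ denoting the uniform distribution,
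\begin{align}\label{eq:ent}
H(X|A,Y)=H(X|Y)-H(A|Y)=H(X|Y)-\log k+D(P_{AY}\|u_A\times P_Y).
\end{align}
The last term is the usual security index of a key $A$ against an eavesdropper who holds $Y$ \cite{cn}. Minimizing \eqref{eq:ent} over $f$ is therefore also the problem of finding the best deterministic function for privacy amplification.

For $d=1$, Ahmadypour and Gohari \cite{ag} introduced the compression objective and proved that it is minimized by the \emph{early stopping Huffman algorithm}, which merges the two lightest groups until $k$ groups remain. The entropic objective is NP-hard to optimize in the same setting \cite{cgv}. They suggested that information-theoretic objectives could be used in a similar way for problems of combinatorial discrepancy. This paper studies how much such objectives can deliver.

\subsection{Vector partitioning problem}
Identify a symbol $x$ with the vector $(P(x,1),\ldots,P(x,d))$. A function $f$ partitions these vectors into $k$ groups, and the divergence in \eqref{eq:ent} vanishes exactly when all groups have the same vector sum. The case $d=1$ is multi-way number partitioning. If $X$ given $Y=y$ is uniform on a set $S_y$, then $f$ is a $k$-coloring of the set system $S_1,\ldots,S_d$, and the divergence is an entropic measure of its discrepancy.

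For instance, let $k=2$ and take the vectors $(1,0),(1,0),(0,2),(0,2)$, divided by $6$. The early stopping Huffman algorithm, applied to $P_X$, puts the first two vectors together and wastes the free bit when $Y=1$. Grouping each $(1,0)$ with a $(0,2)$ makes both objective functions zero.

Most related work concerns $d=1$. Cicalese, Gargano and Vaccaro \cite{cgv} showed that the early stopping Huffman algorithm is within $0.086\ldots$ bits of the entropic optimum. Approximation schemes for convex functions of the subset sums go back to Alon et al.\ \cite{aawy}. The closest work to ours is that of Chen, Tao and Verschae \cite{ctv} on sums of powers of the subset sums. They obtain relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$ when $k=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$, and they prove lower bounds using progression-free sets. For vectors of fixed dimension, the Min-Max objective has approximation schemes whose running time is exponential in a power of $1/\epsilon$ \cite{ck,bovz}. In unrestricted dimension, classical discrepancy is NP-hard to approximate \cite{cnn}.

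\subsection{New results for the two objective functions}
The \emph{error} of a partition is its objective value minus the minimum value, in bits. Let
\begin{align}
\gamma_d=\min\{1,2/d\},\qquad
\kappa=\frac1e\sum_{j\ge0}\frac{\log(1+j)}{j!}=0.827\ldots
\end{align}
We prove the following.
\begin{enumerate}
\item{} [\emph{Entropic objective, fixed $d$}] Error $\mathcal{O}(k^{-\gamma_d}\log^{d+4}k)$ is achievable in polynomial time (Theorem~\ref{thm:main}). For every $\delta>0$, error $k^{-\gamma_d-\delta}$ is NP-hard to guarantee, even for $n\le3k$ (Theorem~\ref{thm:lower}).
\item{} [\emph{Entropic objective, unrestricted $d$}] A random partition has expected error at most $\kappa$. For every $\epsilon>0$ there is a $k$ for which error $\kappa-\epsilon$ is NP-hard to guarantee (Theorem~\ref{thm:hash}).
\item{} [\emph{Compression objective}] Exact minimization is NP-hard for $d=k=2$, with probabilities written in binary (Theorem~\ref{thm:exact}). For every fixed $d$, error $\mathcal{O}(k^{-1}\log^{d+3}n)$ is achievable in polynomial time (Theorem~\ref{thm:main}).
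\end{enumerate}
Assuming $\mathrm{P}\ne\mathrm{NP}$, the exact solvability found in \cite{ag} is thus lost with one bit of side information. The advantage of the compression objective over the entropic one remains. For fixed $d\ge3$ and $n$ polynomial in $k$, the former admits error $k^{-1+o(1)}$, whereas the best exponent for the latter is $2/d$.

The algorithm uses a configuration linear program \cite{gg} in its flow form \cite{vdc}. It rounds the solution by repeatedly passing to a vertex of a coarser system, as in \cite{bf,kk}. The new step is to write the entropy as a code length, which is bilinear in probabilities and lengths, and to classify codewords by the $d$ ratios of probability to length. An exchange within a class then has only a second-order cost. This choice of classes is inspired by Minty's parametrization of monotone sets \cite{minty}. The reduction for unrestricted $d$ adapts those for set cover, domatic number and submodular welfare \cite{feige,fhks,klmm}. Poisson thresholds for concave coverage problems appear in \cite{bff}.

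Section~\ref{s:pre} collects three elementary lemmas. Section~\ref{s:code} presents and analyzes the algorithm. Section~\ref{s:part} contains the hardness results and the analysis of random partitions.

\section{Preliminaries}\label{s:pre}
We write $\log$ for the binary logarithm. The input consists of $k$ and the table $P$, with rational entries written in binary. We assume $2\le k<n$ and $P_X(x)>0$ for all $x$. Groups may be empty. Constants in $\mathcal{O}(\cdot)$ may depend on $d$, and $\OPT$ is the minimum of the objective function under discussion.

\begin{definition}
A \emph{code} for a partition assigns to each symbol $x$ a vector $p_x\in[0,1]^d$ such that $\sum_{x\in S}p_x(y)\le1$ for every group $S$ and every $y$. Its \emph{length} is the sum of $P(x,y)\log(1/p_x(y))$ over all $(x,y)$ with $P(x,y)>0$. It is \emph{dyadic} if its nonzero entries are powers of two.
\end{definition}

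\begin{lemma}\label{lem:code}
For a given partition, $H(X|A,Y)$ is the least length of a code, and $L(X|A,Y)$ is the least length of a dyadic code. Reducing $k+j$ groups to $k$ by the early stopping Huffman algorithm increases either objective function by at most $2j/k$.
\end{lemma}
\begin{proof}
The first two statements follow from the inequalities of Gibbs and Kraft \cite{ct}. When two groups are merged, halving their vectors gives a code for the new partition, and the length grows by the probability of their union. Among more than $k$ groups, the two lightest have total probability at most $2/k$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\varepsilon_1,\ldots,\varepsilon_j$ be i.i.d.\ Bernoulli variables, independent of a finitely supported $Z\ge0$. Let $a_1,\ldots,a_j\ge0$ have sum $a$. For every convex $\psi$ on $[0,\infty)$,
\[
\E\,\psi\Big(Z+\sum_ia_i\varepsilon_i\Big)\le\E\,\psi(Z+a\varepsilon_1).
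\]
\end{lemma}
\begin{proof}
For $a>0$, apply Jensen's inequality to $\sum_i(a_i/a)(Z+a\varepsilon_i)$.
\end{proof}

\begin{lemma}\label{lem:bundle}
For the entropic objective and fixed $d$, one can reduce in polynomial time to an instance with $k^{\mathcal{O}(1)}$ symbols, at the price of an additional error $\mathcal{O}(1/k)$.
\end{lemma}
\begin{proof}
By \eqref{eq:ent}, the task is to maximize $H(A,Y)$. Let $\eta=k^{-3d-3}$. The \emph{type} of a symbol with $P_X(x)<\eta$ is the vector $P_{Y|X}(\cdot|x)$, rounded down to multiples of $k^{-2}$. There are at most $k^{3d}$ types. Within each type, join symbols greedily into bundles of probability in $[\eta,2\eta)$, leaving at most one lighter bundle. Regard each bundle as a symbol. At most $1/\eta+k^{3d}$ symbols remain, and any partition of them is a partition of $\cX$.

Conversely, take a partition of $\cX$. For each type, lay the bundles along a line as consecutive intervals whose lengths are their probabilities. Cut the line into $k$ pieces whose lengths are the probabilities that this type contributes to the $k$ groups. Assign each bundle according to its left endpoint. Each contribution changes by at most $2\eta$. The conditional distribution of $Y$ given a symbol or a bundle is within $dk^{-2}$ of its type in $\ell_1$. Hence $P_{AY}$ changes in $\ell_1$ by at most $2dk^{-2}+2\eta k^{3d+1}=\mathcal{O}(k^{-2})$. By the continuity bound for entropy \cite[Theorem~17.3.3]{ct}, $H(A,Y)$ changes by $\mathcal{O}(k^{-2}\log k)$.
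\end{proof}

\section{The Source Coding Problem}\label{s:code}
In this section $d$ is fixed, and the two objective functions are treated together. Let $N=n^3$, and let $T$ be the least power of two that is at least $2(d+1)^2N^2$. Put
\[
w_x(y)=\frac{\lceil NP(x,y)\rceil}{N},\qquad W=\sum_{x,y}w_x(y)\le d+1.
\]
Let $G=\{1/T,2/T,\ldots,1\}$ for the entropic objective, and $G=\{1,1/2,1/4,\ldots,1/T\}$ for the compression objective. For $t\in G$, set $\ell(t)=\lceil T\log(1/t)\rceil/T$, and set $\ell(0)=0$. Then $\ell(1)=0$, all nonzero values of $\ell$ lie in $[1/T,\log T]$, and $\ell(2t)=\ell(t)-1$ for $t\in G$ with $t\le1/2$.

A \emph{pair} $e=(x,p)$ consists of a symbol $x$ and a vector $p\in(G\cup\{0\})^d$ with the same support as $w_x$. Its cost is
\[
c(e)=c(x,p)=\sum_yw_x(y)\,\ell(p(y)).
\]
A \emph{configuration} $C$ is a multiset of pairs whose vectors add up to at most $1$ in each coordinate. A symbol may occur in it more than once. Functions of pairs or of symbols are extended to configurations by summation. We write $n_x(C)$ and $n_e(C)$ for the numbers of occurrences of $x$ and of $e$. Consider the linear program
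\begin{align}\label{eq:lp}
\LP=\min\Big\{\sum_Cz_C\,c(C)\ :\ \sum_Cz_C\,n_x(C)=1\ \ \forall x,\quad\sum_Cz_C\le k,\quad z\ge0\Big\}.
\end{align}
Its dual maximizes $\sum_xu_x-k\mu$ over $u\in\mathbb{R}^{\cX}$ and $\mu\ge0$, subject to
\begin{align}\label{eq:dual}
u(C)\le c(C)+\mu\qquad\text{for every configuration }C.
\end{align}

Fix optimal solutions $z$ and $(u,\mu)$, with $z_\emptyset=0$. Call a configuration \emph{active} if $z_C>0$, and call a pair active if it occurs in an active configuration. Let $k_0=\sum_Cz_C$. By complementary slackness, $k_0\mu=k\mu$, and \eqref{eq:dual} is an equality for active $C$. For an active pair $e=(x,p)$, define
\[
v(e)=u_x-c(e),\qquad\theta(e)=u_x+\|p\|_1/k.
\]
Lemma~\ref{lem:dual} below shows that $\theta(e)>0$.

\begin{definition}\label{def:class}
For the entropic objective, let $h^*=\lceil(\log k)/d\rceil$. For $0\le h\le h^*$, two active pairs $(x,p)$ and $(x',p')$ are in the same \emph{class of level $h$} if they have the same value of $\lfloor\log\theta\rfloor$ and, for each $y$, either $p(y)=p'(y)\in\{0,1\}$, or both entries lie in $(0,1)$ and
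\[
\Big\lfloor2^h\log\frac{w_x(y)}{\ell(p(y))}\Big\rfloor=\Big\lfloor2^h\log\frac{w_{x'}(y)}{\ell(p'(y))}\Big\rfloor.
\]
For the compression objective, let $h^*=0$. Two active pairs are in the same class of level $0$ if they have the same value of $\lfloor\log\theta\rfloor$ and $p=p'$.
\end{definition}

The classes of level $h+1$ refine those of level $h$. Algorithm~\ref{alg} has a variable $\zeta_C\in[0,1]$ for each active configuration and a variable $\xi_e\in[0,1]$ for each active pair. At level $h$ it imposes
\begin{align}
\sum_{p}\xi_{(x,p)}&=1&&\text{for every symbol }x,\label{eq:sym}\\
\sum_C\zeta_C&=k_0,\label{eq:count}\\
\sum_{e\in K}\Big(\xi_e-\sum_C\zeta_C\,n_e(C)\Big)&=0&&\text{for every class $K$ of level $h$}.\label{eq:class}
\end{align}

\begin{algorithm}[t]
Solve \eqref{eq:lp} and its dual. Set $\zeta_C\leftarrow z_C$ and $\xi_e\leftarrow\sum_Cz_Cn_e(C)$\;
\For{$h=h^*,\ldots,0$}{
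Freeze all variables equal to $0$ or $1$, and move to a vertex of the polytope given by \eqref{eq:sym}--\eqref{eq:class}\;}
Round every $\xi_e$ down and every $\zeta_C$ up\;
Create a \emph{request} for each $e$ with $\xi_e=1$\;
For each $C$ with $\zeta_C=1$, open a group with one \emph{slot} for each occurrence of a pair in $C$\;
\For{$h=h^*,\ldots,0$}{
In each class of level $h$, match unmatched requests to unmatched slots until one kind runs out\;}
Put the symbol of each request in the group of its slot, and every other symbol in a group of its own\;
Merge the two lightest groups until at most $k$ groups remain\;
\caption{Rounding by classes, followed by early stopping Huffman merges}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed $d$, there are deterministic polynomial-time algorithms that find a partition with error
\begin{enumerate}
\item $\mathcal{O}(k^{-\gamma_d}\log^{d+4}k)$ for the entropic objective function;
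\item $\mathcal{O}(k^{-1}\log^{d+3}n)$ for the compression objective function.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first concerns the linear program, the second its dual, and the third the cost of giving a symbol the slot of another symbol.

\begin{lemma}\label{lem:lp}
We have $\LP\le\OPT+\mathcal{O}(1/n)$. An optimal dual solution, and an optimal $z$ with polynomially many nonzero entries, can be found in polynomial time.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:lp}]
It suffices for the inequality to give an optimal partition a code that consists of pairs and has total cost $\OPT+\mathcal{O}(1/n)$.

For the entropic objective, take the optimal code $p^*_x(y)=\mathbb{P}[X=x\,|\,A=f(x),Y=y]$, with $p_x^*(y)=0$ if $P(x,y)=0$. Let $p_x(y)=\lceil(T-n)p^*_x(y)\rceil/T$. This is a code, and $p_x\ge(1-n/T)p_x^*$. Its cost is at most
\[
\OPT-\log(1-n/T)+\frac{nd\log T}{N}+\frac WT.
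\]

For the compression objective, Huffman codewords have fewer than $n$ bits. Hence the Huffman codes for the weights $w$ on the optimal partition have cost at most $\OPT+n^2d/N$. In a Huffman tree, the sibling of the parent of a node weighs at least as much as the node, since otherwise exchanging them would lower the cost. So the weight at least doubles every two steps towards the root. Positive weights are at least $1/N$, so all depths are at most $2\log(NW)+1\le\log T$, as required.

For the computation, form a directed graph on $\{0,1/T,\ldots,1\}^d$. It has an arc from $s$ to $s+p$, with label $e$ and cost $c(e)$, for each pair $e=(x,p)$ and each $s$ for which $s+p$ is a node. Add a free arc from each node to a sink. The graph is acyclic and has polynomial size. Configurations are exactly the label multisets of paths from the origin to the sink. Thus \eqref{eq:lp} asks for a cheapest flow of value at most $k$ subject to $n$ additional equations, and a path decomposition of this flow gives $z$. The dual of the flow program gives $u$ and $\mu$, because adding its constraints along a path yields \eqref{eq:dual}.
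\end{proof}

\begin{lemma}\label{lem:dual}
Every active pair satisfies $v(e)\ge0$ and $\theta(e)\ge\max\{c(e),v(e),1/(kT)\}$. There is a number $B=\mathcal{O}(k^{-1}\log^2n)$ such that every active configuration satisfies $v(C)=\mu$ and $\theta(C)\le B$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $C$ be active. Equality in \eqref{eq:dual} says that $v(C)=\mu$. Applying \eqref{eq:dual} to $C$ with one occurrence of $e$ deleted gives $v(e)\ge0$. The lower bound on $\theta(e)$ follows from $u_x=c(e)+v(e)$ and $p\ne0$.

All symbols fit in one configuration with nonzero entries $1/T$. Hence $\sum_xu_x\le W\log T+\mu$. Since $\sum_xu_x-k\mu=\LP\ge0$, we get
\begin{align}\label{eq:mu}
\mu\le\frac{W\log T}{k-1}.
\end{align}

Now fix $y$. The pairs of $C$ with $0<p(y)\le1/2$ can be divided into at most three parts, in each of which the entries $p(y)$ add up to at most $1/2$. Indeed, start from singletons and merge parts as long as possible. If four parts remained, their total would exceed $1$. Double $p(y)$ in these parts. Put the other pairs in a fourth part. At most one of them has $p(y)\ne0$, and we raise that entry to $1$. We obtain four configurations, possibly empty, of total cost $c(C)-s_y$, where
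\[
s_y=\sum_{(x,p)\in C}w_x(y)\min\{1,\ell(p(y))\}.
\]
Adding their constraints \eqref{eq:dual} gives $c(C)+\mu=u(C)\le c(C)-s_y+4\mu$, so $s_y\le3\mu$. Therefore $c(C)\le\sum_ys_y\log T\le3d\mu\log T$. Finally $\theta(C)\le c(C)+\mu+d/k$, and \eqref{eq:mu} completes the proof.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $e=(x,p)$ and $e'=(x',p')$ be in the same class of level $h$. Then $(x,p')$ is a pair, and
\[
c(x,p')\le u_x-v(e')+4^{-h}\theta(e').
\]
For the compression objective, the last term can be omitted.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:swap}]
The vectors $p$ and $p'$ have the same support, so $(x,p')$ and $(x',p)$ are pairs. Replace one occurrence of $e$ by $(x',p)$ in an active configuration. Then \eqref{eq:dual} gives $u_{x'}-c(x',p)\le u_x-c(x,p)$. Hence
\begin{align}
c(x,p')+v(e')-u_x&\le c(x,p')-c(x',p')+c(x',p)-c(x,p)\nonumber\\
&=\sum_y\big(w_x(y)-w_{x'}(y)\big)\big(\ell(p'(y))-\ell(p(y))\big).\label{eq:cross}
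\end{align}
For the compression objective $p=p'$, and the sum is zero.

For the entropic objective, write a term of \eqref{eq:cross} as $(w-w')(\ell'-\ell)$, and let $\rho=2^{-h}$. Suppose the term is positive. Then $p(y)\ne p'(y)$, so the ratios $w/\ell$ and $w'/\ell'$ are defined and agree within a factor $2^\rho\le1+\rho$. Their quotient is the product of $w/w'$ and $\ell'/\ell$, and these two factors lie on the same side of $1$. So each factor lies between $1/(1+\rho)$ and $1+\rho$. It follows that $|w-w'|\le\rho w'$ and $|\ell'-\ell|\le\rho\ell'$. Thus \eqref{eq:cross} is at most $\rho^2c(e')\le4^{-h}\theta(e')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg}. Let $m_h$ be one plus the number of classes of level $h$. The logarithms in Definition~\ref{def:class} have absolute value $\mathcal{O}(\log n)$, and $|G|=\mathcal{O}(\log n)$ for the compression objective. So in both cases
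\begin{align}\label{eq:mh}
m_h=\mathcal{O}(2^{dh}\log^{d+1}n).
\end{align}
Since $T$ and $2^{h^*}$ are polynomially bounded, $\ell$ and the classes can be computed exactly by comparing powers of rational numbers. All steps therefore take polynomial time.

\emph{Fractional variables.} The initial point lies in the unit cube and satisfies the equations of level $h^*$. The equations of each level imply those of the next lower level, so all the polytopes are nonempty. Suppose that the vertex chosen at level $h$ has $F$ fractional variables. Then $F$ is at most the number of equations that involve a fractional variable. The equations \eqref{eq:sym} have disjoint sets of variables, and each one that involves a fractional variable involves at least two. Hence $F\le m_h+F/2$, that is, $F\le2m_h$.

In particular, the number of opened groups is between $k_0$ and $k+2m_0$, and at most $m_0$ symbols have no request. The final rounding can only decrease the left side of \eqref{eq:class}. So each class of level $0$ has at least as many slots as requests, and every request is eventually matched.

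\emph{Unmatched requests and slots.} Let $R_h$ be the sum of $\theta$ over the requests and slots that are unmatched after the matching round of level $h$. We claim that
\begin{align}\label{eq:R}
R_h\le4m_hB.
\end{align}
Let $K$ be a class of level $h$. Every match made so far lies within one class of level $h$. So the number of unmatched objects in $K$ is the absolute value of the left side of \eqref{eq:class} at the final integer point. That expression is zero at the vertex of level $h$. The final point differs from this vertex only in its fractional variables, by at most $1$ in each. Hence the number of unmatched objects in $K$ is at most
\[
\#\{e\in K:\xi_e\text{ fractional}\}+\sum_{C:\,\zeta_C\text{ fractional}}\ \sum_{e\in K}n_e(C),
\]
where ``fractional'' refers to that vertex. The values of $\theta$ on $K$ agree within a factor of $2$. Summing over $K$, we find that $R_h$ is at most twice the sum of $\theta(e)$ and $\theta(C)$ over the fractional variables. There are at most $2m_h$ such terms, and each is at most $B$ by Lemma~\ref{lem:dual}. This proves \eqref{eq:R}.

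\emph{Length of the code.} Give each matched symbol the vector of its slot, and each other symbol the all-one vector. This is a code for the partition before the merges, and it is dyadic for the compression objective. Since $P\le w$ and $\log(1/t)\le\ell(t)$, its length is at most the sum of $c(x,p')$ over the matches.

We sum Lemma~\ref{lem:swap} over the matches. Every $u_x$ is nonnegative, because every symbol occurs in an active pair. The sum of $v$ over all slots is at least $k_0\mu=k\mu$, and the unused slots account for at most $R_0$ of it. So the length is at most
\[
\sum_xu_x-k\mu+R_0+\Delta=\LP+R_0+\Delta,
\]
where $\Delta$ is the sum of the terms $4^{-h}\theta(e')$. At most $3m_0$ merges follow. By Lemmas~\ref{lem:code} and \ref{lem:lp}, the error is at most
\[
\mathcal{O}(1/n)+4m_0B+\frac{6m_0}{k}+\Delta=\mathcal{O}(k^{-1}\log^{d+3}n)+\Delta.
\]
For the compression objective $\Delta$ is absent, which proves the second statement.

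For the entropic objective, a slot matched at a level $h<h^*$ was unmatched after level $h+1$. By \eqref{eq:mh} and \eqref{eq:R},
\[
\Delta\le4^{-h^*}(k+2m_0)B+\sum_{h<h^*}4^{-h}R_{h+1}
=\mathcal{O}(\log^{d+3}n)\Big(k^{-2/d}+\frac1k\sum_{h<h^*}2^{(d-2)h}\Big).
\]
The last sum is $\mathcal{O}(1)$ for $d=1$, $\mathcal{O}(\log k)$ for $d=2$, and $\mathcal{O}(k^{1-2/d})$ for $d\ge3$. The error is thus $\mathcal{O}(k^{-\gamma_d}\log^{d+4}n)$. To replace $\log n$ by $\log k$, apply Lemma~\ref{lem:bundle} first. If it leaves at most $k$ symbols, put each in its own group.
\end{proof}

\section{Vector Partition Problem}\label{s:part}
We now turn to the limits of efficient algorithms. In the first two subsections, an instance is described by nonnegative integer vectors. It is turned into a distribution by scaling each coordinate to total mass $1/d$.

\subsection{Compression objective function}
\begin{theorem}\label{thm:exact}
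Minimizing $L(X|A,Y)$ exactly is NP-hard for $d=k=2$, when the probabilities are written in binary.
\end{theorem}
\begin{proof}
We reduce from set splitting \cite[SP4]{gj}: given triples of Boolean variables, with repetitions allowed, is there an assignment that is constant on no triple? Identify the two groups with the bits $0$ and $1$. A \emph{block} is a set of symbols with coefficients. It is \emph{balanced} if each group gets half of its total coefficient. For each of the two coordinates we build a list of disjoint blocks.

The blocks of the second coordinate are \emph{wires}. A wire consists of two symbols with coefficients $(1,1)$, and it is balanced when they have opposite bits. The first coordinate has two kinds of blocks.
\begin{itemize}
\item For each occurrence of a variable there is a block $(s,t,t',o,o')$ with coefficients $(2,1,1,1,1)$, in which $o$ is wired to $o'$. Given that this wire is balanced, the block is balanced exactly when $t=t'=1-s$. We wire $t'$ to the symbol $s$ of the next occurrence of the variable, if there is one. Then all symbols $s$ of a variable carry the same bit.
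\item For each triple there is a block of six symbols with coefficients $1$. Three are wired to the symbols $t$ of its three occurrences, two are wired to each other, and the sixth has no wire. The sixth bit can balance the block exactly when the first three are not all equal.
\end{itemize}
Finally, append to each list two blocks with coefficients $(1,1)$, made of four new symbols, called the \emph{anchors} of that coordinate. All blocks can be balanced at once if and only if the set splitting instance is solvable.

In each coordinate, assign weights as follows. The four anchors of the \emph{other} coordinate get weight $1$. Let $U_1=2$. If the $j$th block has total coefficient $2b_j$, where $b_j\in\{1,3\}$, its symbols get $U_j$ times their coefficients, and $U_{j+1}=(b_j+1)U_j$. All other weights are zero. The nonzero weights are powers of two, and the total weight assigned before block $j$ is $2U_j$. Let $U$ be the last of the numbers $U_j$, so that the total weight is $2U$.

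If all blocks are balanced, both coordinates are split evenly. Conversely, suppose both are split evenly. The anchors of a coordinate have total weight $3U/2$ in it, so they are not all in one group. Consequently, in either coordinate, the weight that group $0$ receives before block $j$ lies strictly between $0$ and $2U_j$. It is a multiple of $U_j$, since $U$ and all later weights are. So it equals $U_j$ for every $j$, and all blocks are balanced.

Now $L(X|A,Y)\ge H(X|A,Y)\ge H(X|Y)-1$, and the second inequality is an equality exactly when both coordinates are split evenly. In that case the distributions of $X$ given $(A,Y)$ are dyadic, so the first is an equality too. Thus $\OPT$ equals the rational number $H(X|Y)-1$ if and only if the set splitting instance is solvable.
\end{proof}

\subsection{Entropic objective function in fixed dimension}
The next theorem shows that the exponent in the first part of Theorem~\ref{thm:main} is the best possible.

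\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\delta>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees error at most $k^{-\gamma_d-\delta}$ for the entropic objective function, even on instances with $n\le3k$.
\end{theorem}
\begin{proof}
We reduce from numerical three-dimensional matching, which is strongly NP-complete \cite[SP16]{gj}. Its input is three lists of $m$ positive integers, each less than $b$, with total $mb$. The question is whether they form $m$ triples of sum $b$, each with one number from every list. We may take $b$ to be polynomial in $m$.

First let $d\ge2$. We place many copies of this instance side by side, using Behrend's construction \cite{behrend}. For integers $r$ and $s$ chosen below, let $Q=(2s)^r$. Consider the integers in $[0,Q)$ whose $r$ digits in base $2s$ are all less than $s$. Let $\Lambda$ consist of those with the most frequent sum of squared digits, so that $|\Lambda|\ge s^{r-2}/r$. If $\lambda+\lambda'=2\lambda''$ in $\Lambda$, then there are no carries, and strict convexity of the Euclidean ball gives $\lambda=\lambda'=\lambda''$. The same holds in $\Lambda^d$. Put $R=|\Lambda|^d$ and $k=Rm$.

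For each $\lambda\in\Lambda^d$ and each number $t$ in list $j\in\{1,2,3\}$, create a symbol with vector
\[
\big(g_1+6Qt+18Qb\,\tau_j,\ g_2,\ \ldots,\ g_d\big).
\]
Here $(\tau_1,\tau_2,\tau_3)=(10,11,14)$, and $g_y=\lambda_y$ for $j=1,2$, while $g_y=2Q-2\lambda_y$ for $j=3$. There are $3k$ symbols. Their vectors add up to $kM$, where
\[
M_1=2Q+6Qb+35\cdot18Qb,\qquad M_2=\cdots=M_d=2Q.
\]

Call a group \emph{perfect} if its sum is $M$. In units of $18Qb$, every first coordinate lies in $[10,15)$, and $M_1$ lies in $[35,36)$. So a perfect group has three symbols. Since $g_1+6Qt<6Qb$ for each symbol, their values $\tau_j$ add up to $35$, which forces one symbol from each list. Their values $g_1$ add up to less than $6Q$, so their numbers $t$ add up to $b$ and their values $g_1$ to $2Q$. Their labels then satisfy $\lambda+\lambda'=2\lambda''$ in every coordinate and are equal. Thus the perfect groups are exactly the valid triples within a single copy. If the matching instance is solvable, all groups can be perfect. Otherwise each copy yields at most $m-1$ perfect groups, and every partition has at least $R$ imperfect groups.

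Let $q_{iy}$ be the $y$th coordinate of the sum of group $i$, divided by $M_y$. These numbers have mean $1$ for each $y$, so
\begin{align}\label{eq:hell}
D(P_{AY}\|u_A\times P_Y)=\frac{\log e}{dk}\sum_{i,y}\big(q_{iy}\ln q_{iy}-q_{iy}+1\big)\ge\frac1{dk}\sum_{i,y}\big(\sqrt{q_{iy}}-1\big)^2.
\end{align}
An imperfect group has $|q_{iy}-1|\ge1/M_1$ for some $y$, and hence $|\sqrt{q_{iy}}-1|\ge1/(3M_1)$. So a partition with at least $R$ imperfect groups has divergence at least
\[
\frac1{9dmM_1^2}=\Omega\Big(\frac{s^{-2r}}{mb^2}\Big),
\]
where the constants now depend on $d$ and $r$. Choose the constant $r$ so that $(r-2)(2+\delta d)\ge2r+1$. Since $k\ge(s^{r-2}/r)^d$, we have $k^{-2/d-\delta}=\mathcal{O}(s^{-2r-1})$. Let $s$ be a large enough constant multiple of $mb^2$. Then the construction has polynomial size, and $k^{-2/d-\delta}<1/(9dmM_1^2)$. By \eqref{eq:ent}, an algorithm with the stated error returns fewer than $R$ imperfect groups exactly when the matching instance is solvable.

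For $d=1$, take a single copy, with $Q=1$ and $\lambda=0$. Add $k-m$ symbols of weight $M_1$, where $k=m+\lceil(9M_1^2)^{1/\delta}\rceil$. All groups can be perfect exactly when the matching instance is solvable. By \eqref{eq:hell}, one imperfect group already gives divergence at least $1/(9kM_1^2)>k^{-1-\delta}$.
\end{proof}

\begin{remark}
In the last construction, an imperfect partition has a subset sum at least $1+1/M_1$ times the average, and $M_1$ does not depend on $k$. So for the Min-Max objective, relative error $k^{-\delta}$ is NP-hard to guarantee for every $\delta>0$, already for $d=1$. The polynomial decay in Theorem~\ref{thm:main} has no counterpart for that objective.
\end{remark}

\subsection{Entropic objective function in unrestricted dimension}
The exponent $2/d$ tends to zero as $d$ grows. When $d$ is part of the input, the best guarantee that holds for all $k$ is that of a partition chosen without looking at $P$.

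\begin{theorem}\label{thm:hash}
Let $d$ be part of the input, and let $0<\epsilon<\kappa$.
\begin{enumerate}
\item For the entropic objective function, a uniformly random $f:\cX\to\{1,\ldots,k\}$ has expected error at most $\kappa$. A partition with error at most $\kappa+\epsilon$ can be found deterministically, in time polynomial in the input length and $1/\epsilon$.
\item There is a constant $k=k(\epsilon)$ for which it is NP-hard to distinguish instances in which some partition has $H(X|A,Y)=0$ from instances in which every partition has $H(X|A,Y)>\kappa-\epsilon$.
\end{enumerate}
\end{theorem}

We use two published results. Petrank \cite{petrank} showed that, for some $\epsilon_0>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic. Call the latter graphs \emph{far from colorable}. Consider the game in which one player gets a uniformly random edge and answers with one of its six proper colorings. The other player gets a random endpoint of the edge and answers with a color. They win if they agree on that endpoint. On a graph that is far from colorable, they win with probability at most $1-\epsilon_0/2$. By Raz's parallel repetition theorem \cite{raz}, they then win all of $m$ independent games played at once with probability at most $\sigma^m$, for an absolute constant $\sigma<1$.

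\begin{proof}[Proof of Theorem~\ref{thm:hash}]
Let $\psi(q)=q\log q$, and for $r\ge2$ let
\[
\kappa_r=\E\,\psi\big(\mathrm{Bin}(r,1/r)\big)=\E\log\big(1+\mathrm{Bin}(r-1,1/r)\big).
\]
A Bernoulli variable of mean $1/r$ is stochastically dominated by a Poisson variable of mean $\ln\frac r{r-1}\le\frac1{r-1}$. Hence $\kappa_r\le\kappa$. Also $\kappa_r\to\kappa$, by the Poisson limit theorem and uniform integrability.

\emph{First statement.} Let $A^*=f^*(X)$ be optimal, and let $\phi$ be a uniformly random map from $\{1,\ldots,k\}$ to itself. Fix $y$, and compute all entropies conditionally on $Y=y$. The probability of a given group of $f$ is a weighted sum of independent Bernoulli variables of mean $1/k$, one for each symbol. For $\phi\circ f^*$, the symbols of each group of $f^*$ share one such variable. Applying Lemma~\ref{lem:split} to each group of $f^*$ in turn gives
\[
\E_fH(f(X))\ge\E_\phi H(\phi(A^*))=H(A^*)-\E_\phi H(A^*|\phi(A^*)).
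\]
The last expectation is a concave and symmetric function of the distribution of $A^*$. It is therefore largest at the uniform distribution, where it equals $\kappa_k\le\kappa$. Averaging over $y$ and using \eqref{eq:ent} bounds the expected error.

To derandomize, round each $P_{X|Y}(x|y)$ down to a multiple of $1/N'$. For a suitable $N'$ polynomial in $n/\epsilon$, this changes $\sum_i\psi(P_{A|Y}(i|y))$ by at most $\epsilon/4$, for all $f$ and $y$. With some values of $f$ fixed, the distribution of each rounded subset sum can be computed by convolution in polynomial time. We can therefore fix the values of $f$ one at a time by the method of conditional expectations, evaluating each expectation to within $\epsilon/(4n)$.

\emph{Second statement.} Take a graph, and constants $r$ and $m$ to be chosen. Let $k=6^m$. A symbol is a triple $(j,\mathbf e,a)$, where $1\le j\le r$, $\mathbf e$ is an $m$-tuple of edges, and $a$ specifies a proper coloring of each edge of $\mathbf e$ separately. The side information is $Y=(\mathbf v,\mathbf e_1,\ldots,\mathbf e_r,g)$, drawn as follows.
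\begin{itemize}
\item The $m$ vertices of $\mathbf v$ are independent, each chosen with probability proportional to its degree.
\item Given $\mathbf v$, the tuples $\mathbf e_j$ are independent and uniform among the tuples of edges incident to $\mathbf v$ coordinate by coordinate.
\item The map $g:\{1,2,3\}^m\to\{1,\ldots,r\}$ is uniform and independent of the rest.
\end{itemize}
Write $a|_{\mathbf v}$ for the colors that $a$ gives to $\mathbf v$. Given $Y$, let $X$ be uniform on
\[
S_Y=\{(j,\mathbf e_j,a):g(a|_{\mathbf v})=j\}.
\]
Each of the $3^m$ colorings of $\mathbf v$ determines $j$ and has $2^m$ extensions to $\mathbf e_j$, so $|S_Y|=k$. The instance has polynomial size.

Suppose the graph has a proper coloring $\chi$. For each symbol $(j,\mathbf e,a)$, there is a unique $m$-tuple $\pi$ of permutations of the three colors that turns $\chi$ into $a$ on $\mathbf e$. Use $\pi$ as the name of its group. Given $Y$, the tuple $\pi$ determines $a|_{\mathbf v}$, then $j$, and then $a$. So $H(X|A,Y)=0$.

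Now suppose the graph is far from colorable, and take any $f$. With $N_i=|S_Y\cap f^{-1}(i)|$,
\begin{align}\label{eq:Ni}
H(X|A,Y)=\frac1k\sum_{i=1}^k\E\,\psi(N_i).
\end{align}
Condition on $(\mathbf v,\mathbf e_1,\ldots,\mathbf e_r)$. Let $\Gamma_{ij}=\{a:f(j,\mathbf e_j,a)=i\}$ and $t_i=\sum_j|\Gamma_{ij}|$. Then $\sum_it_i=rk$ and $\E_gN_i=t_i/r$. Say that group $i$ \emph{clashes} if, for some $j\ne j'$, a member of $\Gamma_{ij}$ and a member of $\Gamma_{ij'}$ agree on $\mathbf v$.

The sequence $\Psi(t)=\E\,\psi(\mathrm{Bin}(t,1/r))$ is nondecreasing and convex, because its first and second differences are positive multiples of averages of those of $\psi$ on the nonnegative integers. Hence it lies above the nondecreasing affine function
\[
\Psi_0(t)=\kappa_r+\big(\Psi(r+1)-\Psi(r)\big)(t-r).
\]
Choose $t_0\ge r$, depending only on $r$, such that $\psi(t/r)\ge\Psi_0(t)$ for all $t>t_0$. There are three cases.
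\begin{enumerate}
\item If $t_i>t_0$, then $\E_g\psi(N_i)\ge\psi(t_i/r)\ge\Psi_0(t_i)$ by Jensen's inequality.
\item If group $i$ does not clash, each coloring of $\mathbf v$ comes from at most one set $\Gamma_{ij}$. So $N_i$ is a weighted sum of independent Bernoulli variables of mean $1/r$, with nonnegative integer weights of total $t_i$. Lemma~\ref{lem:split} gives $\E_g\psi(N_i)\ge\Psi(t_i)\ge\Psi_0(t_i)$.
\item If group $i$ clashes and $t_i\le t_0$, then $\E_g\psi(N_i)\ge0\ge\Psi_0(t_i)-\Psi_0(t_0)$.
\end{enumerate}

For each $i$, the third case has probability at most $r^2t_0^2\sigma^m$. To see this, fix $j\ne j'$ and play the repeated game as follows. The first player treats the question as $\mathbf e_j$ and answers with a random member of $\Gamma_{ij}$. The second player, given $\mathbf v$, samples $\mathbf e_{j'}$ privately and answers with the restriction to $\mathbf v$ of a random member of $\Gamma_{ij'}$. A player whose set is empty answers arbitrarily. If the third case occurs with a clash between $j$ and $j'$, they win with probability at least $1/t_0^2$. That event therefore has probability at most $t_0^2\sigma^m$, and we sum over $j$ and $j'$.

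Since $\Psi_0$ is affine and the $t_i$ have mean $r$, \eqref{eq:Ni} gives
\[
H(X|A,Y)\ge\kappa_r-\Psi_0(t_0)\,r^2t_0^2\sigma^m.
\]
Choose $r$ with $\kappa_r>\kappa-\epsilon/2$, and then $m$ so that the last term is less than $\epsilon/2$.
\end{proof}

\begin{remark}
We have $H(X|A,Y)\le L(X|A,Y)\le H(X|A,Y)+1$, and the two objective functions vanish together. So, for the compression objective with unrestricted $d$, error $\kappa+1+\epsilon$ is achievable in polynomial time and error $\kappa-\epsilon$ is NP-hard to guarantee.
\end{remark}

\section{Conclusion}
Side information turns source coding with free bits into a vector partitioning problem. Assuming $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time error for its entropic objective has exponent $\min\{1,2/d\}$ in fixed dimension $d$, and the threshold is $0.827\ldots$ bits when $d$ and $k$ are unrestricted. The compression objective is NP-hard to minimize exactly for $d=2$, but it admits error $1/k$, up to powers of $\log n$, in every fixed dimension. We have not shown that this last rate is optimal, and we have located the threshold for the compression objective in unrestricted dimension only between $\kappa$ and $\kappa+1$.

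\end{document}
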